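# Sparse Federated Optimization: The Power and Limits of the Server Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FedOpt framework, clients take gradient steps and the server sees only the average of their updates. Adaptive servers do especially well on sparse data, and we ask how much any server can gain from sparsity. Suppose each training example involves at most $k$ of $d$ features. With full participation, exact gradients and one local step, we give a randomized server optimizer that solves least squares to accuracy $\varepsilon$ in $\tilde O(k)$ rounds. The bound has no polynomial dependence on $d$, $1/\varepsilon$, the condition number or the feature frequencies. Order $k$ rounds are necessary, while FedAvg, FedAdagrad, FedAdam and FedYogi need $\Omega(\varepsilon^{-1/2})$ rounds already for $k=2$. For logistic regression over $[-R,R]^d$ with $\ell_1$-normalized features, our bound is $\tilde O(k(1+R))$. For strongly convex least squares we also handle client sampling. The server solves semidefinite programs, of size $d^{O(k)}$ unless it has a shorter list of candidate supports. Finally, no such result holds for general $L$-smooth convex losses. With five features per client, every server needs a number of rounds polynomial in $d$ and $1/\varepsilon$, even if it sees individual updates and clients take arbitrarily many steps of size at most $1/L$.

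## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with its clients (McMahan et al., 2017). Many FL methods follow the FedOpt template of Reddi et al. (2021). Clients run gradient descent from a broadcast model, and a *server optimizer* chooses the next model from the averaged updates. Improvements made on the server are attractive because they need no client state and no additional communication.

Reddi et al. proposed per-coordinate adaptive servers and observed particularly large gains on text data with sparse, long-tailed features. They attribute these gains to the larger steps that adaptivity gives to rare features. This leaves open whether per-coordinate scaling is the main thing that sparsity offers a server. The usual lower bounds do not settle the matter. They either restrict the server's update rule or hide the instance behind a rotation, which destroys sparsity.

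In this paper, we show that the answer depends on the loss. For least squares, and for logistic regression with bounded weights, a server can learn the curvature of the objective from very few averaged gradients, even when the Hessian is dense. For general smooth convex losses, polynomially many rounds are unavoidable.

**Main contributions.** Let $k$ bound the number of features in one example.

- With full participation and exact gradients, we solve least squares in $\tilde O(k)$ rounds by changing only the server. Logistic regression over $[-R,R]^d$, with features of $\ell_1$ norm at most $M$, takes $\tilde O(k(1+MR))$ rounds (Theorem 1). For least squares the dependence on $k$ is optimal up to logarithms, and the gap to the standard FedOpt methods is exponential (Proposition 1).
- For strongly convex least squares with a fresh cohort of $s$ clients per round, we reach the statistical rate after $\tilde O(k(1+\Lambda/s))$ additional rounds. Here $\Lambda$ bounds the leverage of one client (Theorem 2).
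- For general smooth convex clients with five features each, we prove a polynomial lower bound against all randomized servers (Theorem 3). It also shows that the polynomial dependence on $MR$ cannot be removed in the generality of Theorem 1.

**Related work.** Per-coordinate methods for sparse data are analyzed by Duchi et al. (2013), and Konečný et al. (2016) rescale federated updates by feature frequency. Kunstner et al. (2023) study how to compete with the best diagonal scaling. For recent analyses of server optimizers and local steps, see Khaled et al. (2025) and Patel et al. (2026). General round lower bounds appear in Arjevani and Shamir (2015) and Woodworth et al. (2021). Other methods avoid a polynomial dependence on conditioning by having clients send curvature information or data rows (Safaryan et al., 2022; Ghadiri et al., 2024). Classical Hessian estimation from gradients needs the Hessian itself to be sparse (Coleman and Moré, 1984).

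The closest work to our upper bounds is the matrix-dictionary recovery of Jambulapati et al. (2023). They use few matrix-vector products to approximate a matrix in the cone generated by a known finite dictionary, and we take this idea from them. With a fine net of sparse vectors as the dictionary, their theorem gives a bound polynomial in $k$ and logarithms for least squares with full participation. We do not claim that qualitative fact as new. Our procedure works with the continuous dictionary, is linear in $k$, and tolerates a different sampled matrix in every product. Its coarse-to-fine outer loop goes back to Li et al. (2013). The passage to non-quadratic losses uses the box-constrained Newton method of Cohen et al. (2017); see also Karimireddy et al. (2018).

Dong et al. (2022) minimize a sum of convex functions of few variables with a nearly linear *total* number of oracle calls. Theorem 3 shows that such calls cannot be scheduled in polylogarithmically many rounds of one call per summand. Its proof uses the stage-by-stage disclosure argument familiar from Nemirovski (1994), applied to a sparse instance that is, to our knowledge, new.

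**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ are the operator, Frobenius and Schatten norms. We write $\|v\|_H^2=v^\top Hv$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, the accuracy and the failure probability.

## 2 Federated Learning with Sparse Data

We minimize
$$f(x)=\sum_{i=1}^m w_iF_i(x),\qquad x\in\mathbb R^d,$$
where $F_i$ is the loss of client $i$ and the positive weights $w_i$ sum to one.

**Assumption 1 (Convexity and Lipschitz Gradient).** Each $F_i$ is convex and $L$-smooth.

**Assumption 2 (Sparse Terms).** The server knows a family $\mathcal U$ of $N$ subsets of $[d]$, each of size at most $k$, that covers $[d]$. Each $F_i$ is a finite sum of convex terms, and each term depends only on the coordinates in one member of $\mathcal U$.

**Assumption 3 (Stable Hessian).** These terms are twice continuously differentiable, and $\nabla^2f(y)\preceq e^{M\|x-y\|_\infty}\nabla^2f(x)$ for all $x,y$.

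A server that knows only $k$ takes $\mathcal U$ to be all $k$-subsets. In every case we may assume $\log N\le k\log d$. Assumption 2 concerns single examples, so a client may use all $d$ features.

Least squares satisfies Assumption 3 with $M=0$. The logistic loss $\ell$ obeys $|\ell'''|\le\ell''$, so logistic regression satisfies it when every feature vector has $\ell_1$ norm at most $M$. This includes one-versus-rest classification on normalized bags of words, the convex task of Reddi et al.

> **Algorithm 1: FedOpt with a general server**
>
> For $t=0,\dots,T-1$:
> 1. The server chooses $x_t$ from $\Delta_0,\dots,\Delta_{t-1}$ and its own randomness.
> 2. Each participating client takes $K$ exact gradient steps of size $\eta_l$ from $x_t$.
> 3. The server receives the average displacement $\Delta_t$.
>
> The server then chooses an output $\hat x$ from the same information.

Under *full participation* the average has weights $w_i$. Under *sampling* it is the plain average over $s$ clients, drawn afresh and independently with probabilities $w_i$. The server knows $K$, $\eta_l$ and the numerical bounds in the hypotheses, and it computes with real numbers. Our upper bounds use $K=1$, so a round with full participation reveals exactly $\nabla f(x_t)$.

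Let $\mathcal C$ be the cone of sums $\sum_{U\in\mathcal U}X_U$, where $X_U\succeq0$ is supported on $U\times U$. Such matrices have factor width at most $k$ (Boman et al., 2005). The cone is closed, and it contains $I$ and every Hessian of $f$. It is the only way in which our server uses sparsity.

## 3 Sparse Server Optimization

A difference of gradients gives an approximate product with the Hessian. Algorithm 2 uses such products to improve a known upper bound $P$ on an unknown matrix $H\in\mathcal C$. It is a Frank–Wolfe method for a Schatten norm of the error, with the gradient estimated by block power iteration.

> **Algorithm 2: Refine$(P)$, with block width $b$**
>
> Set $q=\lceil\log_2(2d)\rceil$, $p=2q+2$, $\alpha=1/(512p)$, $B=0$, and
> $\mathcal K=\{X\in P^{-1/2}\mathcal CP^{-1/2}:X\preceq I\}$.
>
> Repeat $6/\alpha$ times:
> 1. Draw $V_0\in\mathbb R^{d\times b}$ with independent $\mathcal N(0,1/b)$ entries.
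> 2. For $j=0,\dots,q$, compute $V_{j+1}=(P^{-1/2}HP^{-1/2}-B)V_j$ using $b$ products with $H$.
> 3. Choose $B'\in\arg\max_{X\in\mathcal K}\operatorname{tr}(V_{q+1}^\top XV_q)$.
> 4. Set $B\leftarrow(1-\alpha)B+\alpha B'$.
>
> Return $P^{1/2}(B+I/4)P^{1/2}$.

Algorithm 3 uses the result as a preconditioner. It writes $H_x=\nabla^2f(x)+\lambda I$.

> **Algorithm 3: The sparse server**
>
> Set $x=0$, $\lambda=\varepsilon/(2dR^2)$, $\tau=1/(1+2MR)$ and $P=(L+\lambda)I$.
> Apply Refine $\lceil\log_2(1+L/\lambda)\rceil$ times with $H=H_0$.
>
> Repeat $\lceil(27/\tau)\log(2\varepsilon_0/\varepsilon)\rceil$ times:
> 1. Let $v$ minimize $\langle\nabla f(x),v\rangle+\frac32\|v\|_P^2$ subject to $\|x+v\|_\infty\le R$ and $\|v\|_\infty\le2R\tau$.
> 2. Set $x\leftarrow x+v$ and $P\leftarrow3P$. Apply Refine five times with $H=H_x$.
>
> Return $x$.

**Theorem 1.** *Let Assumptions 1 to 3 hold, with full participation and $K=1$. Let $x^*$ minimize $f$ over $[-R,R]^d$, and let $\varepsilon_0\ge f(0)-f(x^*)$. For $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/2$, define*
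$$J=(1+MR)\log\frac{2\varepsilon_0}{\varepsilon}+\log\Big(2+\frac{dLR^2}{\varepsilon}\Big).$$
*With a suitable block width, Algorithm 3 uses*
$$T=O\Big(J\log^2(2d)\,\big(k+\log(NJ/\delta)\big)\Big)=\tilde O\big(k(1+MR)\big)$$
*rounds. With probability at least $1-\delta$, its output satisfies $f(\hat x)-f(x^*)\le\varepsilon$.*

All proofs of theorems and propositions are in Appendix A. Since accuracy enters only through logarithms, the guarantee extends to each client separately. Let
$$D_i(x)=F_i(x)-F_i(x^*)-\langle\nabla F_i(x^*),x-x^*\rangle .$$
For logistic regression, this is the average KL divergence between the predictions of $x^*$ and those of $x$ on the data of client $i$.

**Corollary 1.** *In the setting of Theorem 1, $\tilde O(k(1+MR))$ rounds suffice to have $D_i(\hat x)\le\varepsilon$ for every client, with probability at least $1-\delta$. The smallest weight enters only through logarithms.*

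Indeed, each $D_i$ is nonnegative, and optimality of $x^*$ gives $\sum_iw_iD_i(\hat x)\le f(\hat x)-f(x^*)$. It is therefore enough to use accuracy $\varepsilon\min_iw_i$.

**Analysis with client sampling.** In cross-device FL, consecutive rounds involve different clients. Every product in Algorithm 2 is then taken with a different matrix.

**Theorem 2.** *Let Assumptions 1 and 2 hold with quadratic terms. Write $H_i=\nabla^2F_i$, $H=\nabla^2f$ and $x^*=\arg\min f$. Suppose that*
$$H\succeq\mu I\succ0,\qquad H_i\preceq\Lambda H,\qquad\|\nabla F_i(0)\|\le G,\qquad\sum_iw_i\|\nabla F_i(x^*)\|_{H^{-1}}^2\le\sigma^2 .$$
*Let $\varepsilon_0\ge f(0)-f(x^*)$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/2$. With sampled cohorts of size $s$ and $K=1$, there is a server optimizer that uses*
$$T\le\frac{32\sigma^2}{s\varepsilon}+\tilde O\Big(k\Big(1+\frac\Lambda s\Big)\Big)$$
*rounds and, conditionally on an event of probability at least $1-\delta$, satisfies $\mathbb E[f(\hat x)]-f(x^*)\le\varepsilon$. The ratio $L/\mu$ enters the hidden factor only through logarithms.*

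Up to a constant, the first term is the usual asymptotic cost of minimizing exactly over all $sT$ sampled clients. The second reflects the need to sample rare clients: a feature held by clients of total weight $\pi$ forces $\Lambda\ge1/\pi$.

## 4 Limits of Server Optimization

Call a server *support-preserving* if it keeps each coordinate of its broadcasts and output at zero until that coordinate receives a nonzero update. FedAvg, FedAvgM, FedAdagrad, FedAdam and FedYogi have this property for all hyperparameters, when the model and momentum start at zero.

The next proposition puts two known constructions in our normalization. Part (a) is the chain of Nesterov (2004). Part (b) uses the Wishart technique of Braverman et al. (2020).

**Proposition 1.** *Under full participation, the following hold for all $K$ and $\eta_l$.*

*(a) For every $T$ there is a least-squares instance with $d=T+1$, $k=2$, $L=2$ and $\|x^*\|_\infty=1$ on which every support-preserving server has error at least $1/(2(T+1)^2)$ after $T$ rounds.*

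*(b) If $T+1\le k/100$, then for every server there is a least-squares instance with $d=k$, $L=100k^2$ and $\|x^*\|_\infty\le100\sqrt{k+1}$ on which its error after $T$ rounds exceeds $1/200$ with probability at least $1/2$.*

Our last result shows that sparsity, convexity and smoothness together do not suffice for polylogarithmic round complexity.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $T\ge1$, there are $d,m,1/\varepsilon\le(2T)^C$ and a distribution over instances with uniform weights and the following properties.*

1. *Each $F_i$ is convex and $1$-smooth, and depends on at most five coordinates, which are known to the server. The losses have a common minimizer in $[0,1]^d$.*
2. *After $T$ rounds of full participation, every server has $f(\hat x)-\min f>\varepsilon$ with probability at least $9/10$. This holds even if, in each round, it chooses a separate starting point, number of steps and $\eta_l\in(0,1]$ for each client, and sees each result.*

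*For $K=1$, the same failure probability holds, at accuracy $\varepsilon/2$ over $[-1,1]^d$, for a modified distribution whose instances satisfy Assumptions 1 to 3 with $k=5$, $L=2$ and $M\le(2T)^C$.*

**Discussion.**

(i) **Comparison of rates.** Fix $k=5$ and let $d$ and $1/\varepsilon$ be polynomially related. Least squares then takes polylogarithmically many rounds, whereas general smooth convex losses take polynomially many. We have not optimized the exponent in Theorem 3, and it is small.

(ii) **Client drift.** The clients in the first part of Theorem 3 share a minimizer, so the difficulty is not a biased fixed point. Each loss has structure that is visible only in a small region, and the location of that region depends on other clients.

(iii) **Local steps.** Suppose a client's entire loss is a quadratic in $k$ coordinates and $\eta_l\le1/L$. Its $K$-step displacement is the negative gradient of a quadratic with Hessian $I-(I-\eta_lH_i)^K$ (Charles and Konečný, 2021). This surrogate is convex and uses the same coordinates, so our upper bounds apply to it. Its average is minimized at the fixed points of FedAvg, which need not minimize $f$.

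(iv) **Server cost.** Step 3 of Algorithm 2 is a semidefinite program with $N$ blocks of size at most $k$ and one $d\times d$ constraint. It has polynomial size if $k$ is constant or if polynomially many candidate supports are known. The constants are large. Our results concern communication rounds, and we make no claim about practical running time.

## 5 Conclusion

For sparse least squares, a server that sees only averaged gradients needs $k$ rounds up to logarithmic factors. The upper bound extends to logistic regression with bounded weights. No polylogarithmic bound holds for all smooth convex losses, even with five features per client. It remains open whether the server can run in time polynomial in $k$ without knowing supports, and whether Theorem 2 extends to logistic losses.

## References

- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
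- E. Boman, D. Chen, O. Parekh, S. Toledo. On factor width and symmetric H-matrices. Linear Algebra Appl., 2005.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
- M. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
- T. Coleman, J. Moré. Estimation of sparse Hessian matrices and graph coloring problems. Math. Program., 1984.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.
- J. Duchi, M. Jordan, H. B. McMahan. Estimation, optimization, and parallelism when data is sparse. NeurIPS, 2013.
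- M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- S. P. Karimireddy, S. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. Preprint, 2018.
- A. Khaled et al. Understanding outer optimizers in Local SGD. arXiv:2509.10439, 2025.
- J. Konečný, H. B. McMahan, D. Ramage, P. Richtárik. Federated optimization: distributed machine learning for on-device intelligence. Preprint, 2016.
- F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
- M. Li, G. Miller, R. Peng. Iterative row sampling. FOCS, 2013.
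- H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
- K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- S. Reddi et al. Adaptive federated optimization. ICLR, 2021.
- M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: making Newton-type methods applicable to federated learning. ICML, 2022.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

## A Proof of Results

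### A.1 Main Challenges

A matrix in $\mathcal C$ can have order $d^2$ free entries, so a few products cannot determine it. We need only a spectral approximation, and each Frank–Wolfe step needs only to evaluate one linear functional on $\mathcal K$. That functional is a sum over sparse rank-one terms. A sketch of width $O(k+\log N)$ approximately preserves all such terms at once.

For Theorem 3, information must pass along a long chain of low-dimensional constraints. If every link multiplied errors by a constant, inverse-polynomial accuracy would force the server to follow only logarithmically many links. Our chain of length $n$ multiplies errors by $1+O(1/n)$ per link, while keeping later links hidden.

### A.2 Analysis of Algorithm 2

Let $H\succeq\lambda I\succ0$ and set $\rho=10^{-5}/p$. Call a product oracle *admissible* if it answers its $t$-th query $v$ with $(H+Z_t)v+z_t$, where:

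- the symmetric matrices $Z_t$ are fixed in advance and satisfy $-\rho H\preceq Z_t\preceq\rho H$;
- the vectors $z_t$ are arbitrary subject to $\|z_t\|\le\rho\lambda\|v\|/\sqrt d$.

**Lemma 1.** *Let $H\in\mathcal C$ with $\lambda I\preceq H\preceq P$, and let the oracle be admissible. Take $b=\lceil C_0(k+\log(N/\delta))\rceil$, where $C_0$ is a large absolute constant and $\delta\le1/2$. Then Refine makes $O(b\log^2(2d))$ queries. With probability at least $1-\delta$, it returns $P^+$ with*
$$H\preceq P^+\preceq H+P/2 .$$
*Consequently, $j$ successful calls starting from $P_0$ give $H\preceq P_j\preceq2H+2^{-j}P_0$.*

*Proof.* The query count is $(6/\alpha)(q+1)b$. Put $A=P^{-1/2}HP^{-1/2}$, which lies in $\mathcal K$, and put $\theta=10^{-3}$. The choice of $p$ gives $\|X\|_p\le2\|X\|$ for every $d\times d$ matrix.

Condition on the history before one iteration. Let $E=A-B$ and $\beta=\|E\|_p$, and suppose first that $\beta\ge1/8$. Hölder's inequality bounds the Frobenius norm of a product of $q+1$ matrices by the product of their Schatten $p$-norms. Padding with $I$ when there are only $q$ factors gives
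$$\|E^{q+1}\|_F\le\beta^{q+1},\qquad\|E^q\|_F\le2\beta^q. \tag{1}$$

**Bounding the oracle error.** Let $j\in\{q,q+1\}$, and let $g_c$ be column $c$ of $V_0$. Since $P\succeq H\succeq\lambda I$, column $c$ of $V_j$ has the form
$$(E+Y_j+Y_j')\cdots(E+Y_1+Y_1')\,g_c,\qquad\|Y_l\|\le\rho,\quad\|Y_l'\|\le\rho/\sqrt d .$$
Here $Y_l=P^{-1/2}Z_tP^{-1/2}$ for the corresponding query $t$, so it does not depend on $V_0$. The matrix $Y_l'$ has rank at most one and accounts for $z_t$. We also have $(\beta+2\rho)^{j-1}\le2\beta^{j-1}\le16\beta^j$.

Let $R_c=(E+Y_j)\cdots(E+Y_1)-E^j$. Telescoping and Hölder's inequality give
$$\|R_c\|_F\le2j\cdot2\rho\,(\beta+2\rho)^{j-1}\le64j\rho\beta^j .$$
Telescoping in operator norm shows that the matrices $Y_l'$ change the product by at most $16j\rho\beta^j/\sqrt d$.

Apply Lemma 3 below to the $R_c$ and to $E^j$, for both values of $j$, and also to $I$. Except with probability $5e^{-b/2}$, we obtain $\|V_0\|_F\le2\sqrt d$ and
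$$\|V_j-E^jV_0\|_F\le(128+32)j\rho\beta^j\le\theta\beta^j,\qquad\|E^jV_0\|_F\le4\beta^j. \tag{2}$$

**Bounding the sketch error.** Every $X\in\mathcal K$ is a finite sum $\sum aa^\top$, where each $a$ lies in one of the $N$ subspaces $W_U=P^{-1/2}\mathbb R^U$. Apply Lemma 2 to the subspaces $E^{q+1}W_U+E^qW_U$. Except with probability $\alpha\delta/12$, every $X\in\mathcal K$ satisfies
$$\big|\operatorname{tr}\big((E^{q+1}V_0)^\top XE^qV_0\big)-\operatorname{tr}(E^{p-1}X)\big|\le\theta\sum_a\|E^{q+1}a\|\,\|E^qa\|\le\theta\|E^{q+1}\|_F\|E^q\|_F .$$
The last step uses Cauchy–Schwarz and $X\preceq I$. Together with (1) and (2), this gives
$$\big|\operatorname{tr}(V_{q+1}^\top XV_q)-\operatorname{tr}(E^{p-1}X)\big|\le(2\theta+8\theta+\theta^2)\beta^{p-1}\le11\theta\beta^{p-1}.$$
Since $B'$ maximizes the first trace over a set containing $A$,
$$\operatorname{tr}\big(E^{p-1}(A-B')\big)\le22\theta\beta^{p-1}. \tag{3}$$

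**Putting the pieces together.** The next error matrix is $(1-\alpha)E+\alpha(A-B')$, and $\|A-B'\|_p\le2$. Let $\beta_+$ be its Schatten $p$-norm. Lemma 4, (3) and $\beta\ge1/8$ yield
$$\beta_+^2\le(1-\alpha)^2\beta^2+44\alpha\theta\beta+4(p-1)\alpha^2\le\big(1-2\alpha+352\alpha\theta+256p\alpha^2\big)\beta^2\le(1-\alpha)\beta^2 .$$
If instead $\beta<1/8$, the triangle inequality gives $\beta_+\le1/8+2\alpha\le1/4$.

Initially $\beta\le2$, and $4e^{-6}<1/64$. Hence $\beta$ falls below $1/8$ within $6/\alpha$ iterations and never exceeds $1/4$ afterwards. At the end, $A\preceq B+I/4\preceq A+I/2$, which is the claim.

Because $d\le kN$, we have $\log(1/\alpha)=O(k+\log N)$. For large $C_0$, the stated $b$ therefore suffices for Lemma 2 and makes the failure probability of each iteration at most $\alpha\delta/6$. A union bound completes the proof. ∎

### A.3 Proof of Theorem 1

**Implementing the products.** The matrix $H_x$ lies in $\mathcal C$. Once $\nabla f(x)$ is known, one round gives
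$$\frac{\nabla f(x+hv)-\nabla f(x)}h+\lambda v=H_xv+z .$$
By Assumption 3, $\|z\|\le L(e^{Mh\|v\|_\infty}-1)\|v\|$. The server chooses $h>0$ so that this is at most $\rho\lambda\|v\|/\sqrt d$. The resulting oracle is admissible, with $Z_t=0$.

Algorithm 3 calls Refine $O(J)$ times. A block width $b=O(k+\log(NJ/\delta))$ makes all calls succeed with probability at least $1-\delta$, and gives the stated number of rounds. We work on this event.

**Maintaining the preconditioner.** We claim that $H_x\preceq P\preceq3H_x$ before every step. Lemma 1 gives this initially. A step from $x$ to $x'$ has $M\|x'-x\|_\infty\le1$, so $H_{x'}\preceq3P\preceq27H_{x'}$. Five calls to Refine restore the claim, since $2+27/32\le3$.

**Progress in one step.** Write $g=\nabla f(x)$. For $\|v\|_\infty\le2R\tau$, Assumption 3 and Taylor's formula give
$$\langle g,v\rangle+\tfrac16v^\top\nabla^2f(x)v\le f(x+v)-f(x)\le\langle g,v\rangle+\tfrac32\|v\|_P^2. \tag{4}$$
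Let $\gamma=f(x)-f(x^*)$ and $u=\tau(x^*-x)$. Both $u$ and $u/27$ are feasible steps, and convexity gives $f(x+u)-f(x)\le-\tau\gamma$. Comparing the chosen step with $u/27$ and using both sides of (4),
$$f(x')-f(x)\le\frac1{27}\Big(\langle g,u\rangle+\frac16\|u\|_{H_x}^2\Big)\le\frac1{27}\Big(-\tau\gamma+\frac\lambda6\|u\|^2\Big)\le-\frac\tau{27}\Big(\gamma-\frac\varepsilon2\Big).$$
The last inequality uses $\|u\|^2\le4\tau^2R^2d$. Thus the new gap satisfies $\gamma'-\varepsilon/2\le(1-\tau/27)(\gamma-\varepsilon/2)$. The prescribed number of steps brings it to at most $\varepsilon$. ∎

### A.4 Proof of Theorem 2

**Learning the curvature.** Start from $P=LI$ and call Refine $\lceil\log_2(2L/\mu)\rceil$ times, with $\lambda=\mu$ and total failure probability $\delta/2$. This takes a predetermined number $Q=\tilde O(k)$ of products.

To multiply by $v\ne0$, broadcast $hv$ for $\lceil n_0/s\rceil$ rounds, where $n_0=3\Lambda\rho^{-2}\log(4dQ/\delta)$. Dividing the average gradient by $h$ gives $\hat Hv+z$. Here $\hat H$ is the average Hessian of the sampled clients, and $\|z\|\le G/h$. Choose $h$ large enough that $G/h\le\rho\mu\|v\|/\sqrt d$. For $v=0$, skip these rounds and return zero.

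We use the following matrix Chernoff bound (Tropp, 2012). If $X_1,\dots,X_n$ are independent, $0\preceq X_l\preceq\Lambda I$ and $\mathbb EX_l=I$, then for $0<\rho\le1$,
$$\Pr\Big(\Big\|\frac1n\sum_lX_l-I\Big\|>\rho\Big)\le2d\,e^{-n\rho^2/(3\Lambda)} .$$
Apply it to the sampled matrices $H^{-1/2}H_iH^{-1/2}$. With probability at least $1-\delta/2$, all $Q$ averages satisfy $-\rho H\preceq\hat H-H\preceq\rho H$. The cohorts are independent of the server's randomness, so conditioning on them gives an admissible oracle.

By Lemma 1, $H\preceq P\preceq3H$ with probability at least $1-\delta$. This phase uses $Q\lceil n_0/s\rceil=\tilde O(k(1+\Lambda/s))$ rounds. Condition on its success.

**Optimizing.** Starting from zero, update $x'=x-P^{-1}\hat g$, where $\hat g$ averages at least $n\ge36\Lambda$ fresh client gradients. Put $u=x-x^*$. Since $H_iH^{-1}H_i\preceq\Lambda H_i$,
$$\mathbb E\|\hat g-\nabla f(x)\|_{H^{-1}}^2\le\frac{2\sigma^2+2\Lambda\|u\|_H^2}n .$$
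The eigenvalues of $H^{1/2}P^{-1}H^{1/2}$ lie in $[1/3,1]$. As $\hat g$ is unbiased,
$$\mathbb E\|x'-x^*\|_H^2\le\Big(\frac49+\frac{2\Lambda}n\Big)\|u\|_H^2+\frac{2\sigma^2}n\le\frac12\|u\|_H^2+\frac{2\sigma^2}n .$$
Take $S=\lceil\log_2(2\varepsilon_0/\varepsilon)\rceil$ steps, with $n=\max\{36\Lambda,\,(3/4)^{S-j}\,8\sigma^2/\varepsilon\}$ in step $j$. Since $f(x)-f(x^*)=\frac12\|u\|_H^2$, the expected final gap is at most
$$\frac\varepsilon2+\frac\varepsilon8\sum_{l\ge0}\Big(\frac23\Big)^l\le\varepsilon .$$
This phase uses at most $S(1+36\Lambda/s)+32\sigma^2/(s\varepsilon)$ rounds. ∎

### A.5 Proof of Proposition 1

(a) Take uniform weights, $F_1=\frac12(1-x_1)^2$, and $F_j=\frac12(x_{j-1}-x_j)^2$ for $2\le j\le d$. By induction, the first $t$ averaged updates are supported on the first $t$ coordinates, whatever $K$ is. Hence $\hat x_d=0$. The $d$ residuals then sum to one, so $f(\hat x)\ge1/(2d^2)$. The minimum is zero, at the all-ones vector.

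(b) Let $X$ be a standard Gaussian $\nu\times(k+1)$ matrix. Put $W=X^\top X$ and $f(x)=\frac12(x,1)^\top W(x,1)$. One product with $W$ determines both $f(x)$ and $\nabla f(x)$. So $T+1$ adaptive products, which we may take along orthonormal vectors, determine the final loss of any method that queries $T$ gradients.

For a fixed unit vector $v$, the Bartlett decomposition gives three independent objects:

- the number $v^\top Wv$, which is $\chi^2_\nu$;
- the component of $Wv/\sqrt{v^\top Wv}$ in $v^\perp$, which is standard Gaussian;
- the Schur complement of $W$ on $v^\perp$, which is Wishart with $\nu-1$ degrees of freedom.

Later products reduce to products with that Schur complement. By rotation invariance and induction, the transcript is a function of the method's randomness, independent Gaussians, and independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-T}$. This function does not depend on $\nu$.

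Let $\psi$ be the digamma function. For $a\ge2$,
$$\mathrm{KL}(\chi^2_a\,\|\,\chi^2_{a+1})=\log\Gamma(\tfrac{a+1}2)-\log\Gamma(\tfrac a2)-\tfrac12\psi(\tfrac a2)\le\tfrac18\psi'(\tfrac a2)\le\tfrac1{2a}.$$
By Pinsker's inequality, the transcripts for $\nu=k$ and $\nu=k+1$ are within total variation $0.06$. For $\nu=k+1$, the minimum of $f$ is distributed as $\chi_1^2/2$, which is at most $1/200$ with probability below $0.08$. For $\nu=k$, the minimum is zero, and the method therefore reaches loss $1/200$ with probability at most $0.14$.

It remains to realize $f$, for $\nu=k$, by clients. For each row $(a_i,y_i)$ of $X$, put
$$F_i(x)=\frac{L(\langle a_i,x\rangle+y_i)^2}{2\|a_i\|^2},\qquad w_i=\frac{\|a_i\|^2}L,$$
and give the remaining weight to a client with zero loss. By Markov's inequality, these weights are valid with probability at least $0.99$. The averaged update is $-L^{-1}(1-(1-\eta_lL)^K)\nabla f(x)$, so a round reveals no more than a gradient.

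The kernel of $X$ is spanned by a uniformly random unit vector $u$, and $\|x^*\|\le1/|u_{k+1}|$. This is at most $100\sqrt{k+1}$ with probability at least $0.99$. Conditionally on both events, the success probability is below $1/2$, so some instance has the stated property. ∎

### A.6 Proof of Theorem 3

Symbols introduced in this subsection are local to it. Let $n\ge256$ be the least power of two with $n\ge18(T+1)\log_2n$. Set
$$r=n^3,\qquad q=r^3,\qquad h=12nr^2+1,\qquad D=2\log_2q,\qquad\xi=\frac1{3200nq^2}.$$
Then $n=O(T\log(2T))$, $h\le q$ and $(T+1)D\le n$.

**A convex set with a hidden opening.** Fix a bijection $a:\mathbb F_q\to\{0,\dots,r-1\}^3$. For $\alpha\in\mathbb F_q$, with $a=a(\alpha)$, define
$$\phi_\alpha=\Big(1,\frac ar,\frac{\|a\|^2}{3r^2}\Big)\in[0,1]^5,\qquad c_\alpha=\big(2\|a\|^2-1,\,-4ra,\,6r^2\big).$$
Then $\|c_\alpha\|_1\le24r^2$ and
$$\langle c_\alpha,\phi_{\alpha'}\rangle=2\|a(\alpha)-a(\alpha')\|^2-1\ \begin{cases}=-1,&\alpha'=\alpha,\\ \in[1,6r^2],&\alpha'\ne\alpha.\end{cases}\tag{5}$$
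Let $\Gamma$ be the convex cone generated by the $\phi_\alpha$, and put
$$C_\emptyset=\{z\in\Gamma:\langle c_\alpha,z\rangle\ge-\xi\text{ for all }\alpha\}.$$
Define $C_\alpha$ in the same way, but omit the constraint indexed by $\alpha$. All these sets are closed and convex and contain $0$. Moreover, $\phi_\alpha\in C_\alpha$.

We need the following property.

> $(\ast)$ On any ball of radius less than $\xi/(24r^2)$, the projections onto $C_\alpha$ and $C_\emptyset$ agree for all but at most one $\alpha$.

To prove it, let $\Phi_\alpha$ be the part of $C_\emptyset$ on which constraint $\alpha$ is tight. For $\alpha\ne\alpha'$, (5) shows that $c_\alpha+c_{\alpha'}$ is nonnegative on $\Gamma$. Thus $\langle c_\alpha,\cdot\rangle$ equals $-\xi$ on $\Phi_\alpha$ and is at least $\xi$ on $\Phi_{\alpha'}$. The two sets are therefore at distance at least $\xi/(12r^2)$.

Projection is nonexpansive, so the projection of the ball onto $C_\emptyset$ meets at most one $\Phi_\alpha$. Removing a constraint that is slack at the projected point does not change the projection. This proves $(\ast)$.

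**The instance.** Consider the $q^2$ lines $\ell(j)=\alpha j+\beta$ over $\mathbb F_q$, and write $\alpha(\ell)$ for the slope. Fix a set $\mathcal X\subseteq\mathbb F_q$ of size $h$.

Identify lines with $D$-bit strings by any bijection. Each line $\ell$ has two successors $\ell^0,\ell^1$, obtained by deleting its first bit and appending a new one. Draw $n$ independent fair bits. Starting from the zero string $\ell_0$, use them in order to choose a path of successors $\ell_1,\dots,\ell_n$.

The main variables are scalars $u_{t,\ell}$ for $0\le t\le n$, and vectors $z_{t,j,y}\in\mathbb R^5$ for $1\le t\le n$, $j\in\mathcal X$ and $y\in\mathbb F_q$. The *public* constraints are $u\ge0$, $u_{0,\ell_0}\ge1$ and, for $t\ge1$,
$$u_{t,\ell^0}+u_{t,\ell^1}\ge u_{t-1,\ell},\qquad\sum_\ell u_{t,\ell}=1,\qquad z_{t,j,y}=\sum_{\ell:\,\ell(j)=y}u_{t,\ell}\,\phi_{\alpha(\ell)}. \tag{6}$$
Split each scalar sum into one equation per term, using additional variables for the partial sums. Every public constraint then has at most three variables, with coefficients in $[-1,1]$. The *private* constraints are
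$$z_{t,j,y}\in C_{\alpha(\ell_t)}\ \text{ if }\ell_t(j)=y,\qquad z_{t,j,y}\in C_\emptyset\ \text{ otherwise}.$$

Give each constraint to one client, whose loss is half the squared distance to the constraint set. These losses are convex and $1$-smooth, and each depends on at most five coordinates. Setting $u_{t,\ell}=\mathbf 1\{\ell=\ell_t\}$ determines a common zero in $[0,1]^d$.

We have $d,m=O(nhq^2)=O(n^{26})$. Put $\varepsilon=\xi^2/(2m)$, so that $1/\varepsilon=O(n^{64})$.

**An accurate solution reveals $\ell_n$.** Suppose $f(x)\le\varepsilon$. Then $x$ is within distance $\xi$ of every constraint set, so each short linear constraint is violated by at most $2\xi$.

Replace each $u_{t,\ell}$ by its positive part, which changes it by at most $\xi$. The three relations in (6) now hold with errors at most $3\xi$, $3q^2\xi$ and $3q\xi$ per coordinate, respectively. Put $\zeta=100q^2\xi=1/(32n)$. Whenever $\ell_t(j)\ne y$, every $\alpha$ satisfies
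$$\sum_{\ell:\,\ell(j)=y}u_{t,\ell}\langle c_\alpha,\phi_{\alpha(\ell)}\rangle\ge-(1+24r^2+72r^2q)\xi\ge-\zeta. \tag{7}$$

Let $v_t=u_{t,\ell_t}$ and $o_t=\sum_{\ell\ne\ell_t}u_{t,\ell}$. Fix $t\ge1$ and a line $\ell\ne\ell_t$. At least $h-1$ points $j\in\mathcal X$ have $\ell(j)\ne\ell_t(j)$. Distinct lines through a point have distinct slopes. At each such $j$, (5) and (7) therefore give
$$u_{t,\ell}\le6r^2\sum_{\ell'\ne\ell:\ \ell'(j)=\ell(j)}u_{t,\ell'}+\zeta .$$
The line $\ell_t$ appears in none of these sums. Any other line appears in at most one, because two lines meet at most once. Averaging over $h-1$ such points gives
$$u_{t,\ell}\le\frac{6r^2o_t}{h-1}+\zeta=\frac{o_t}{2n}+\zeta. \tag{8}$$

Let $o=\max_{1\le t\le n}o_t$. Apply (8) to the successor of $\ell_{t-1}$ other than $\ell_t$. The first relation in (6) then gives $v_t\ge v_{t-1}-o/(2n)-2\zeta$. Since $v_0\ge1-\zeta$,
$$v_t\ge1-\frac o2-(2n+1)\zeta,\qquad o_t\le1+\zeta-v_t\le\frac o2+(2n+2)\zeta .$$
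Hence $o\le(4n+4)\zeta\le1/4$ and $v_n\ge1-\zeta-o>1/2$. The unique largest entry of $u_{n,\cdot}$ therefore identifies $\ell_n$.

**The server cannot find $\ell_n$.** A gradient step of size at most one moves a point along the segment to its projection. All points of this segment have the same projection. So it suffices to consider a stronger server that obtains one projection from each client in each round. By conditioning on its randomness, we may assume it is deterministic.

A query to the private client $(t,j,y)$ has at most one exceptional slope, by $(\ast)$. Say that the query *tests* the line with that slope through $(j,y)$. One round tests at most $hq$ lines at each stage $t$. If it does not test $\ell_t$, every private client of that stage answers as though its set were $C_\emptyset$.

Define a simulated run in which, in round $i=1,\dots,T$, all private clients of stages $t\ge iD$ answer using $C_\emptyset$. By induction, its transcript after round $i$ depends only on the first $iD$ random bits.

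For $t\ge iD$, the line $\ell_t$ consists of bits $t-D+1,\dots,t$. It is thus uniform and independent of the simulated queries in round $i$, which test it with probability at most $h/q$. If no such test occurs, the real and simulated runs coincide. They therefore differ with probability at most
$$\frac{hnT}q\le\frac{13T}n\le\frac{13}D\le\frac{13}{144}.$$
Since $n\ge(T+1)D$, the simulated output is independent of $\ell_n$, and identifies it with probability at most $q^{-2}$. The real run thus achieves $f(\hat x)\le\varepsilon$ with probability at most $13/144+q^{-2}<1/10$.

**Instances with a stable Hessian.** Convolve each $F_i$, in its own coordinates, with a fixed smooth symmetric density rescaled to have support in the ball of radius $\varepsilon$. Then add $\varepsilon/20$ times the squared norm of those coordinates. Call the new average $\tilde f$.

The new losses are convex and $2$-smooth. Their Hessians are $O(1/\varepsilon)$-Lipschitz with respect to $\|\cdot\|_\infty$, since each involves at most five coordinates. Every coordinate belongs to some client, so $\nabla^2\tilde f\succeq\varepsilon I/(10m)$. Assumption 3 therefore holds with $M=O(m/\varepsilon^2)$.

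Jensen's inequality gives $f\le\tilde f$. At the common zero of the original losses, $\tilde f\le\varepsilon^2/2+\varepsilon/4\le\varepsilon/2$. Thus any point with $\tilde f(x)\le\min_{[-1,1]^d}\tilde f+\varepsilon/2$ has $f(x)\le\varepsilon$, and it reveals $\ell_n$.

Finally, a gradient of a new loss is determined by the query point and the projections on a ball of radius $\varepsilon<\xi/(24r^2)$. By $(\ast)$, it still tests at most one line. The preceding argument therefore applies when $K=1$. ∎

### A.7 Auxiliary Lemmas

The following facts are standard. In the first two, $V\in\mathbb R^{d\times b}$ has independent $\mathcal N(0,1/b)$ entries and columns $g_1,\dots,g_b$.

**Lemma 2.** *Fix $N$ subspaces of dimension at most $2k$, and let $0<\theta\le1$. Suppose $\sqrt b\ge3\big(\sqrt{2k}+\sqrt{2\log(2N/\delta)}\big)/\theta$. With probability at least $1-\delta$,*
$$|\langle V^\top u,V^\top v\rangle-\langle u,v\rangle|\le\theta\|u\|\,\|v\|$$
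*for all $u,v$ that lie in a common one of these subspaces.*

*Proof.* The singular values of $V^\top$ restricted to one subspace lie in $1\pm(\sqrt{2k}+t)/\sqrt b$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt{2\log(2N/\delta)}$ and a union bound. ∎

**Lemma 3.** *If $R_1,\dots,R_b$ are fixed matrices with $\|R_c\|_F\le a$, then $\sum_c\|R_cg_c\|^2\le4a^2$ except with probability $e^{-b/2}$.*

*Proof.* We may assume $a>0$. The sum is a combination of independent $\chi_1^2$ variables. Its weights are each at most $a^2/b$ and total at most $a^2$. Since $-\frac12\log(1-y)\le y$ on $[0,1/2]$, its moment generating function at $b/(4a^2)$ is at most $e^{b/2}$. Apply Markov's inequality. ∎

**Lemma 4.** *For even $p\ge2$ and symmetric matrices $X\ne0$ and $Y$,*
$$\|X+Y\|_p^2\le\|X\|_p^2+2\|X\|_p^{2-p}\operatorname{tr}(X^{p-1}Y)+(p-1)\|Y\|_p^2 .$$

*Proof.* Let $X_t=X+tY$. By Hölder's inequality, the second derivative of $\operatorname{tr}X_t^p$ is at most $p(p-1)\|X_t\|_p^{p-2}\|Y\|_p^2$. The map $y\mapsto y^{2/p}$ is increasing and concave. Hence the continuously differentiable function $\|X_t\|_p^2$ has second derivative at most $2(p-1)\|Y\|_p^2$ wherever $X_t\ne0$. Integrating twice proves the claim. ∎
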